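# How Much Does Sampling Save? Instance-wise Rates of Stochastic Frank-Wolfe Methods for the Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

A Frank-Wolfe (FW) iteration for the Lasso becomes cheaper if it inspects only $\kappa$ of the $p$ features. The known guarantee loses in iterations exactly what it gains per iteration, so it does not say whether sampling pays on any given problem.

In this paper, we answer this question instance by instance, for line-search runs that zigzag toward a unique solution. Among schemes that inspect all features equally often, the least number of dot products needed for accuracy $\varepsilon$ is $(1+o(1))\,pW/(2\varepsilon)$, where $W$ is an explicit function of the solution. A cyclic sweep attains this value, and one random feature per iteration is within a factor of two. Standard FW always costs at least $s_{\rm eff}$ times the optimum, where $s_{\rm eff}\ge2$ is an effective number of active features. We also bound the rate from both sides for every $\kappa$, identify $p/s_{\rm eff}$ as the critical sampling size, and show that one random feature can beat the full scan by an arbitrary factor even in number of iterations.

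## 1 Introduction

On high-dimensional Lasso problems, the FW method spends most of its time searching for the feature best correlated with the residual. Frandi, Ñanculef, Lodi, Sartori and Suykens [5] restrict this search to a random sample of $\kappa$ features, and report large savings in dot products. They suggest choosing $\kappa$ so that the sample probably meets the support of the solution. For a support of size $s$, this gives $\kappa$ of order $p/s$.

Existing theory explains neither the savings nor this choice. The guarantee of Kerdreux, Pedregosa and d'Aspremont [9] requires $p/\kappa$ times more iterations than the deterministic method, which cancels the gain. We therefore ask: *on a fixed Lasso problem, how much work does sampling save, and which property of the problem determines the right sampling size?*

Our main results concern runs that approach the optimal face without entering it, which is the classical zigzagging regime. They are as follows.

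- We prove a lower bound with an explicit constant, valid on every instance and for every way of choosing the vertices. A cyclic sweep attains it exactly. As a consequence, sampling a single feature is asymptotically never more expensive than standard FW.
- We bound the rate of the randomized method from both sides for every $\kappa$. For standardized designs and a large enough constraint radius, the error after $k$ iterations is asymptotic, up to absolute constants, to
$$\frac{\|\alpha^*\|_1^2+(p/\kappa-1)\|\alpha^*\|_2^2}{k},$$
where $\alpha^*$ is the solution. The matching upper bound holds in expectation at every iteration, and improves that of [9] by a factor of up to $s$.
- We compute the exact constant on several families of instances. We also give four-feature problems on which the full scan needs arbitrarily many times more iterations than a single random feature.

#### Structure of the Paper

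Section 2 introduces the constants that govern the rates and reviews earlier work. Section 3 describes the algorithms and their known properties. Section 4 contains the main results, Section 5 the examples, and Section 6 some open questions. The longer proofs are collected in the Appendix.

## 2 The Lasso Problem

### 2.1 Formulation

Let $X\in\mathbb R^{m\times p}$ have columns $z_1,\dots,z_p$, and let $y\in\mathbb R^m$ and $\delta>0$. We consider
$$\min_\alpha\ f(\alpha)=\tfrac12\|X\alpha-y\|^2\quad\text{s.t.}\quad\|\alpha\|_1\le\delta. \tag{1}$$
Unmarked norms are Euclidean, and $x^+=\max\{x,0\}$. We denote a solution by $\alpha^*$, its support by $\mathcal S^*$, and the primal gap by $h(\alpha)=f(\alpha)-f(\alpha^*)$. The following is in force unless stated otherwise.

**Assumption 1.** The solution is unique, $s=|\mathcal S^*|\ge2$, and $\nabla f(\alpha^*)\ne0$.

The last condition says that $\alpha^*$ is not an unconstrained least squares solution. We assume neither strong convexity nor strict complementarity.

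Let $\mathcal E\supseteq\mathcal S^*$ be the set of indices at which $|\nabla f(\alpha^*)_i|$ is largest. For $i\in\mathcal E$, put $v_i=-\delta\,\mathrm{sign}(\nabla f(\alpha^*)_i)\,\mathbf e_i$. The *optimal face* is $F=\mathrm{conv}\{v_i:i\in\mathcal E\}$. By the optimality conditions, $\alpha^*=\sum_{i\in\mathcal E}w_iv_i$, where the weights $w_i=|\alpha_i^*|/\delta$ sum to one.

### 2.2 Effective Sparsity

For $i\in\mathcal E$, let $a_i=X(v_i-\alpha^*)$ and $D_i=\|a_i\|$. Then $\sum_iw_ia_i=0$, and $D_i>0$ because $v_i$ is not a solution. Define
$$W=\sum_iw_i^2D_i^2,\qquad N=\Big(\sum_iw_iD_i\Big)^2,\qquad V=\sum_iw_iD_i^2,\qquad s_{\rm eff}=\frac NW .$$
Cauchy–Schwarz gives $N\le V$ and $N\le sW$. The relation $\sum_iw_ia_i=0$ and the triangle inequality give $w_iD_i\le\sqrt N/2$, and hence $W\le N/2$. Thus
$$2\le s_{\rm eff}\le s .$$

### 2.3 Related Work

The closest work is [9], which identifies a gap in the convergence proof of [5] and proves the bound recalled in Proposition 1. Its authors note that this bound does not account for the speed-ups they observe. Mazumder and Wang [13] move toward the vertices of a polytope in cyclic order, which is essentially our cyclic scheme. Their guarantee per sweep is worse by a factor of order $p$ than the guarantee per FW iteration.

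For deterministic FW, the classical lower bound on a fixed instance is due to Canon and Cullum [3] and Wolfe [17]. As stated in [2, Theorem 2.8] and [16], it says that a zigzagging run on a strongly convex problem has error $\Omega(1/(k\log^{2+\eta}k))$ infinitely often, for every $\eta>0$.

Choosing the vertex with the best actual decrease goes back to Jones [8]. For a method of this kind, Li, Condat and Richtárik [11] recently proved an $O(1/k)$ bound governed by the variance $V$, and showed it to be sharp on a family of triangles. In our setting, the constant of this method turns out to lie between $N/2$ and $N$, which can be arbitrarily smaller than $V$.

Our analysis rescales the FW iteration into a relaxation method [15] for an infeasible system of linear inequalities. The sampled form of that method is studied in [4], and the same random-then-greedy selection is analyzed for boosting in [12]. We borrow two ideas from the literature on projections: the boundedness of successive projections onto hyperplanes [1, 7, 14], and the convergence of cyclic projections to a limit cycle [6]. The versions we need are proved in the Appendix.

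## 3 Frank-Wolfe Optimization

### 3.1 The Sampled Frank-Wolfe Algorithm

For a vertex $u$, write $g(u,\alpha)=(\alpha-u)^T\nabla f(\alpha)$.

> **Algorithm 1** (sampled FW step)
>
> 1. Choose a nonempty set $\mathcal S^{(k)}\subseteq\{1,\dots,p\}$.
> 2. Compute $\nabla f(\alpha^{(k)})_i=z_i^T(X\alpha^{(k)}-y)$ for $i\in\mathcal S^{(k)}$.
> 3. Select $u^{(k)}\in\{\pm\delta\mathbf e_i:i\in\mathcal S^{(k)}\}$.
> 4. Let $\lambda^{(k)}$ be the smallest minimizer of $f(\alpha^{(k)}+\lambda(u^{(k)}-\alpha^{(k)}))$ over $\lambda\in[0,1]$.
> 5. Set $\alpha^{(k+1)}=\alpha^{(k)}+\lambda^{(k)}(u^{(k)}-\alpha^{(k)})$.

In step 3, the *gradient rule* maximizes $g(u,\alpha^{(k)})$, while the *decrease rule* maximizes the decrease obtained in step 4. Ties are broken by the smallest index and then by sign. The decrease rule needs no additional dot products once $z_i^Ty$ and $\|z_i\|$ are stored, since the line search has a closed form [5].

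We consider three kinds of sampling.

- *Uniform:* the sets $\mathcal S^{(k)}$ are independent uniform $\kappa$-subsets. With the gradient rule this is the method of [5], and for $\kappa=p$ it is standard FW.
- *Cyclic:* $\mathcal S^{(k)}=\{1+(k\bmod p)\}$.
- *Balanced:* any scheme in which each feature is inspected $(1+o(1))K_n/p$ times during the first $n$ iterations.

Here $K_n=\sum_{k<n}|\mathcal S^{(k)}|$ counts the dot products in step 2, and is our measure of cost. Cyclic sampling is balanced. Uniform sampling is almost surely balanced, even if $\kappa$ varies adaptively, by Lévy's conditional Borel–Cantelli lemma.

### 3.2 Theoretical Properties

Write $h_k=h(\alpha^{(k)})$. The curvature constant $C_f=2\delta^2\max_i\|z_i\|^2$, normalized as in [5], satisfies
$$f(\alpha+\lambda(u-\alpha))\le f(\alpha)-\lambda g(u,\alpha)+\lambda^2C_f\qquad(0\le\lambda\le1). \tag{2}$$

**Proposition 1** ([9], Theorem 2.1). *With uniform sampling and the gradient rule,*
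$$\mathbb E\,h_k\le\frac{4C_f+2h_0}{k\kappa/p+2}.$$

We say that a run *zigzags* if $\alpha^{(k)}\notin F$ for infinitely many $k$. Since $F$ is a face, a run can enter it only through a step with $\lambda^{(k)}=1$ to some $v_i$. Since $f$ never increases, every run zigzags whenever
$$\alpha^{(0)}\notin F\quad\text{and}\quad f(\alpha^{(0)})<f(v_i)\ \text{ for all }i\in\mathcal E. \tag{3}$$
This is the starting condition of the Canon–Cullum theorem. For columns of unit norm, it holds at $\alpha^{(0)}=0$ as soon as $\delta>2\|X^Ty\|_\infty$. Runs that end up inside $F$ can terminate finitely, so a lower bound must exclude them.

## 4 The Cost of Sampling on a Given Lasso Problem

### 4.1 A Lower Bound and a Scheme That Attains It

The first result allows arbitrary choices in steps 1 and 3.

**Proposition 2.** *Consider a zigzagging run with $h_n\to0$, and let $n_i$ be the number of nonzero steps toward $v_i$ among its first $n$ iterations. Then*
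$$h_n\ge\Big(\frac12-o(1)\Big)\sum_{i\in\mathcal S^*}\frac{w_i^2D_i^2}{n_i}. \tag{4}$$
*Consequently, every zigzagging run has $\liminf nh_n\ge N/2$, and every balanced zigzagging run has $\liminf K_nh_n\ge pW/2$.*

The sum in (4) has the form of the variance of a stratified estimator. The constant $N$ corresponds to Neyman's optimal allocation, and $pW$ to equal allocation. For standard FW on the Lasso, the proposition removes both the logarithm and the words "infinitely often" from the Canon–Cullum bound.

The bound for balanced schemes is attained on every instance, whatever the order of the features.

**Proposition 3.** *With cyclic sampling and either rule, every zigzagging run satisfies*
$$\lim_{n\to\infty}K_nh_n=\frac{pW}2 .$$

A full scan has $K_n=pn$, so Proposition 2 gives it $\liminf K_nh_n\ge pN/2$. Standard FW therefore needs asymptotically at least $s_{\rm eff}$ times as many dot products as the cyclic sweep. This reverses the order suggested by the worst-case bounds.

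### 4.2 Convergence Analysis for Uniform Sampling

Set
$$b=\frac p\kappa-1,\qquad \Lambda_\kappa=N+bW,\qquad \Gamma_\kappa=1+b\,\frac{\|\alpha^*\|^2}{\delta^2},\qquad H_j=1-\binom{p-j}{\kappa}\Big/\binom p\kappa .$$
Thus $H_j$ is the probability that the sample meets a given set of $j$ features. We need two elementary facts.

**Lemma 1.** *Let $\mathcal S$ be a uniform $\kappa$-subset and let $c\in\mathbb R^p_+$.*

*(a) The variable $\frac p\kappa\sum_{i\in\mathcal S}c_i$ has mean $\|c\|_1$ and variance at most $b\|c\|^2$.*

*(b) Let $q_i$ be the probability that $i$ maximizes $c$ over $\mathcal S$, with ties broken by index. Then $c_i\le\sum_jq_jc_j+b\,q_ic_i$ for every $i$.*

*Proof.* The indicators of the events $i\in\mathcal S$ have mean $\kappa/p$ and nonpositive covariances, which gives (a).

For (b), let $i$ have rank $r$ in decreasing order of $c$. Then $q_i=\binom{p-r}{\kappa-1}/\binom p\kappa$. Since $\binom{p-r}\kappa\le\frac{p-\kappa}\kappa\binom{p-r}{\kappa-1}$, we have $1-H_r\le bq_i$. With probability $H_r$, the sample contains an index of rank at most $r$, so $H_rc_i\le\sum_jq_jc_j$. Adding $(1-H_r)c_i\le bq_ic_i$ proves the claim. ∎

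**Proposition 4.** *With uniform sampling, almost every zigzagging run satisfies*
$$\liminf nh_n\ \ge\ \tfrac12\max\{N,\ pW/\kappa\}\ \ge\ \tfrac14\Lambda_\kappa$$
*and*
$$\limsup nh_n\le\begin{cases}\Lambda_\kappa&\text{for the decrease rule,}\\ V+bW&\text{for the gradient rule,}\\ pW&\text{for either rule, if }\kappa=1.\end{cases}$$

Table 1 compares the costs. Since $N\ge2W$, a single random feature never loses to the full scan, and it wins by a factor of at least $s_{\rm eff}/2$.

| Scheme | Limit points of $K_nh_n$ |
|---|---|
| Any balanced scheme, any rule | at least $pW/2$ |
| Cyclic | exactly $pW/2$ |
| Uniform, $\kappa=1$ | in $[pW/2,\ pW]$ |
| Full scan, decrease rule | in $[pN/2,\ pN]$ |
| Standard FW | in $[pN/2,\ pV]$ |

*Table 1. Costs on zigzagging runs. A limit $c$ means that accuracy $\varepsilon$ takes $(c+o(1))/\varepsilon$ dot products.*

The upper bounds have counterparts that hold from the first iteration, for any starting point.

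**Proposition 5.** *Consider uniform sampling.*

*(i) For either rule and any solution $\alpha^*$, even without Assumption 1,*
$$\mathbb E\,h_k\le\frac{4C_f+2h_0}{k/\Gamma_\kappa+2}.$$
*If $n\ge2\Gamma_\kappa(4C_f+2h_0)/\varepsilon$, then $\mathbb P(h_{jn}>\varepsilon)\le2^{-j}$ for all integers $j\ge1$.*

*(ii) For the decrease rule and $0<\varepsilon<h_0$, we have $\mathbb E\,h_k\le\varepsilon$ whenever*
$$k\ge4\Lambda_\kappa/\varepsilon+8\Gamma_\kappa\ln(h_0/\varepsilon).$$

Part (i) replaces $p/\kappa$ in Proposition 1 by $\Gamma_\kappa\le p/\kappa$. If the nonzero coefficients have equal magnitude, then $\Gamma_\kappa\le1+p/(\kappa s)$. The proof uses only convexity and (2), so it also covers other smooth convex losses on the $\ell_1$-ball.

### 4.3 Choosing the Sampling Size

For standardized data, the rate of the method of [5] depends only on two norms of the solution, up to absolute constants.

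**Corollary 1.** *Let the columns of $X$ have unit norm, and let $\delta>2\|X^Ty\|_\infty$ and $\alpha^{(0)}=0$. With uniform sampling and either rule, almost surely,*
$$\tfrac1{16}\,\delta^2\Gamma_\kappa\le\liminf nh_n\le\limsup nh_n\le3\,\delta^2\Gamma_\kappa,$$
*where $\delta^2\Gamma_\kappa=\|\alpha^*\|_1^2+(p/\kappa-1)\|\alpha^*\|_2^2$.*

*Proof.* Condition (3) holds, so the run zigzags. For $i\in\mathcal E$ we have $v_i^T\nabla f(\alpha^*)<0$, and therefore
$$(Xv_i)^TX\alpha^*<(Xv_i)^Ty<\delta^2/2 .$$
Hence $a_i^TXv_i>\delta^2/2$, which gives $D_i>\delta/2$. Averaging the display with weights $w_i$ gives $\|X\alpha^*\|^2<\delta^2/2$, so $D_i^2\le(1+2^{-1/2})^2\delta^2<3\delta^2$. Finally, $N\le V=\delta^2-\|X\alpha^*\|^2\le\delta^2$. Now apply Proposition 4. ∎

For the decrease rule on any instance, and for the gradient rule under the hypotheses of Corollary 1, the iteration count and the cost are thus proportional, respectively, to
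$$\Lambda_\kappa=N\Big(1+\frac{p/\kappa-1}{s_{\rm eff}}\Big)\qquad\text{and}\qquad\kappa\Lambda_\kappa=pW\Big(1+\frac{\kappa(s_{\rm eff}-1)}p\Big).$$
The critical size is $\kappa\approx p/s_{\rm eff}$. Below it, enlarging the sample reduces the number of iterations in proportion, at essentially constant total cost. Above it, enlarging the sample increases the cost and leaves the order of the iteration count unchanged.

The choice $\kappa\approx p/s$ of [5] has the right order exactly when $s_{\rm eff}$ is comparable to $s$. In the setting of Corollary 1, $s_{\rm eff}$ has the order of $\|\alpha^*\|_1^2/\|\alpha^*\|_2^2$. For coefficients decaying like $1/j$, this is only of order $\log^2s$. A sample that meets the support with any fixed probability then needs on the order of $s/\log^2s$ times more iterations than the full scan.

We also see that the bound $\mathbb E\,h_k\le4C_f/(k+2)$ claimed in [5] cannot hold as stated. Under (3), Fatou's lemma gives $\liminf k\,\mathbb E\,h_k\ge pW/(2\kappa)$. Appending zero columns increases $p$ without changing $W$ or $C_f$.

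## 5 Worked Examples

### 5.1 Instances with Exact Constants

**Proposition 6.** *Suppose that $a_i^Ta_j<0$ for all distinct $i,j\in\mathcal E$. With uniform sampling and the gradient rule, almost every zigzagging run satisfies the following.*

*(i) If $\kappa=1$ or $s=2$, then $\lim nh_n=pW/\kappa$.*

*(ii) If all $D_i$ equal $D$, and all the products $a_i^Ta_j$ with $i\ne j$ are equal, then*
$$\lim nh_n=\frac{D^2}{s(s-1)}\sum_{j=1}^{s-1}\frac j{H_j}. \tag{5}$$

By (i), the factor of two between random and cyclic sampling is attained. For $s=2$, all sampling sizes have the same cost, so our comparison of $\kappa=1$ with the full scan is also sharp.

Part (ii) applies, for example, to an orthonormal design with $X^Ty=(1,\dots,1,0,\dots,0)^T$, having $s$ ones, and $\delta<s$. Formula (5) equals the upper bound $pW$ at $\kappa=1$ and the lower bound $N/2$ at $\kappa=p$.

Using $1-H_j\le e^{-j\kappa/p}$ and $\int_0^\infty x/(e^x-1)\,dx=\pi^2/6$, we find that (5) exceeds its value at $\kappa=p$ by a factor of at most
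$$1+\frac{\pi^2p^2}{3\kappa^2s(s-1)} .$$
The 99% confidence level used in [5] corresponds to $\kappa\approx(p/s)\ln100$. For large $s$, it costs at most about 16% more iterations than a full scan on these instances.

### 5.2 Instances on Which the Full Scan Is Slower

For $0<\theta\le1/20$, take $m=p=4$, $\delta=1$, $y=(0,0,0,\theta)^T$, and
$$z_{1,2}=(\pm\theta,\ 0,\ \theta^2,\ \theta/2)^T,\qquad z_{3,4}=(0,\ \pm1,\ -\theta,\ \theta/2)^T .$$

**Proposition 7.** *Start from $\alpha^{(0)}=0$. Standard FW satisfies $\liminf nh_n\ge\theta/7$. Uniform sampling with $\kappa=1$ satisfies $\limsup nh_n\le4\theta^2$ almost surely.*

The ratio is unbounded as $\theta\to0$. Thus a larger sample can increase the number of iterations by an arbitrary factor. The example also shows that, for the gradient rule, $V$ cannot be replaced in Proposition 4 by a fixed multiple of $N$.

## 6 Conclusions and Perspectives

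We have determined the exact asymptotic cost of the best balanced FW scheme on a given Lasso problem in the zigzagging regime. The effective sparsity $s_{\rm eff}$ bounds from below its saving over a full scan, and also locates the critical sampling size.

Our lower bounds are asymptotic, and we have not estimated when they set in. They concern exact line search toward vertices, and do not apply to methods with away steps, which can converge linearly [9, 10]. It remains open whether $nh_n$ converges on every instance under uniform sampling. It would also be useful to estimate $s_{\rm eff}$ along the regularization path, so that $\kappa$ can be set automatically.

## Appendix: Proofs of Propositions 2–7

We first establish two lemmas that describe every zigzagging run. The first is a form of the boundedness theorem of [1, 14], obtained from a bound on path lengths as in [7].

**Lemma 2.** *For every finite set $\mathcal A$ of unit vectors there is a constant $L$ with the following property. If $\nu_j\in\mathcal A$, $P_j=I-\nu_j\nu_j^T$ and $\zeta_{j+1}=P_j\zeta_j+c_j\nu_j$, then*
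$$\|\zeta_J\|\le\|\zeta_0\|+L\max_{j<J}|c_j| .$$

*Proof.* We claim that, for some $L$, every path $x_{j+1}=P_jx_j$ has length
$$\sum_{j<J}|\nu_j^Tx_j|\le L\,(\|x_0\|^2-\|x_J\|^2)^{1/2}. \tag{6}$$
We use induction on $|\mathcal A|$, the empty set being trivial. Let $L_0$ serve for all proper subsets of $\mathcal A$. The component of $x_0$ orthogonal to $\mathcal A$ affects neither side of (6), so we work in the span of $\mathcal A$. There, $\max_{\nu\in\mathcal A}|\nu^Tx|\ge\sigma\|x\|$ for some $\sigma\in(0,1]$.

Cut the path into blocks, closing a block as soon as it has used every element of $\mathcal A$. The last block may be incomplete. A block without its final step uses a proper subset of $\mathcal A$, and the squared length of one step equals the decrease in $\|x\|^2$. By Cauchy–Schwarz, a block from $x$ to $x'$ has length at most $L_1(\|x\|^2-\|x'\|^2)^{1/2}$, where $L_1^2=L_0^2+1$. This proves (6) if no block is complete.

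A complete block meets every hyperplane $\nu^\perp$, so its length is at least $\sigma\|x\|$. Hence $\|x'\|\le\rho\|x\|$, where $\rho^2=1-\sigma^2/L_1^2<1$. If some block is complete, the total length is therefore at most $L_1\|x_0\|/(1-\rho)$, while $\|x_0\|^2-\|x_J\|^2\ge(1-\rho^2)\|x_0\|^2$. This proves (6).

Now write $\zeta_J=P_{J-1}\cdots P_0\zeta_0+\sum_jc_jP_{J-1}\cdots P_{j+1}\nu_j$. The inner product of the last sum with a unit vector $x$ is at most
$$\max_j|c_j|\ \sum_j|\nu_j^TP_{j+1}\cdots P_{J-1}x| .$$
The sum here is the length of the path from $x$ that uses the projections in reverse order. By (6), it is at most $L$. ∎

**Rescaling a run.** Let $r(\alpha)=X(\alpha-\alpha^*)$ and $\mu(\alpha)=(\alpha-\alpha^*)^T\nabla f(\alpha^*)$. On the feasible set, $\mu$ is nonnegative and vanishes exactly on $F$. Moreover,
$$h=\mu+\tfrac12\|r\|^2,\qquad g(u,\alpha)=\mu(\alpha)-\mu(u)+(r(\alpha)-r(u))^Tr(\alpha). \tag{7}$$

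Consider a zigzagging run with $h_k\to0$. Then $\mu_k=\mu(\alpha^{(k)})$ and $r_k=r(\alpha^{(k)})$ tend to zero, and $\alpha^{(k)}\to\alpha^*$ by uniqueness. Let $L$ be the constant of Lemma 2 for the vectors $a_i/D_i$, and put $L'=L/\min_iD_i$. By (7), we can choose $k_0$ such that $\mu_{k_0}>0$ and, for all $k\ge k_0$:

- $g(u,\alpha^{(k)})<0$ for every vertex $u\notin F$;
- $h_k<h(v_i)$ for every $i\in\mathcal E$;
- $L'\|r_k\|\le1/2$.

From now on $k\ge k_0$, and sums over time start there. A step is nonzero exactly when the selected vertex is some $v_i$ with $g(v_i,\alpha^{(k)})>0$. We call such a step a *move toward $v_i$*. It has $0<\lambda^{(k)}<1$, and therefore
$$g(v_i,\alpha^{(k+1)})=0,\qquad \mu_{k+1}=(1-\lambda^{(k)})\mu_k>0 .$$
Define
$$t_k=\frac1{\mu_k},\qquad\ell_k=t_{k+1}-t_k,\qquad\zeta_k=t_kr_k,\qquad\beta_k=1+\frac{\|\zeta_k\|^2}{t_k},\qquad\gamma_{i,k}=t_k\,g(v_i,\alpha^{(k)}).$$
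By (7) and $\sum_iw_ia_i=0$,
$$\gamma_{i,k}=\beta_k-a_i^T\zeta_k,\qquad\sum_iw_i\gamma_{i,k}=\beta_k\ge1. \tag{8}$$
At a move toward $v_i$, we have $t_{k+1}\alpha^{(k+1)}=t_k\alpha^{(k)}+\ell_kv_i$ and $\gamma_{i,k+1}=0$. Hence
$$\zeta_{k+1}=\zeta_k+\ell_ka_i,\qquad a_i^T\zeta_{k+1}=\beta_{k+1},\qquad\ell_kD_i^2=\gamma_{i,k}+\beta_{k+1}-\beta_k, \tag{9}$$
$$\|\zeta_{k+1}\|^2-\|\zeta_k\|^2=2\ell_k\beta_{k+1}-\ell_k^2D_i^2. \tag{10}$$
Let $\mathcal M_i(n)$ be the set of times $k_0\le k<n$ at which the run moves toward $v_i$.

**Lemma 3.** *The sequences $\zeta_k$, $\ell_k$ and $\gamma_{i,k}$ are bounded, so that $t_n=O(n)$. Moreover, $\beta_k\to1$, $t_kh_k\to1$ and $\beta_{k+1}-\beta_k=O(\ell_k/t_k)$. Finally,*
$$\sum_{k\in\mathcal M_i(n)}\ell_k=(w_i+o(1))\,t_n, \tag{11}$$
$$\sum_{k\in\mathcal M_i(n)}\gamma_{i,k}=(w_iD_i^2+o(1))\,t_n, \tag{12}$$
$$\sum_{i\in\mathcal E}D_i^2\sum_{k\in\mathcal M_i(n)}\ell_k^2=(2+o(1))\,t_n. \tag{13}$$

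*Proof.* By (9), each move has the form in Lemma 2, with $\nu=a_i/D_i$ and $c=\beta_{k+1}/D_i$. Also, $\beta_k=1+\|\zeta_k\|\|r_k\|$. Thus $Z_n=\max_{k_0\le k\le n}\|\zeta_k\|$ satisfies
$$Z_n\le\|\zeta_{k_0}\|+L'+Z_n/2 .$$
So $\zeta_k$ is bounded. By (8) and (9), so are $\gamma_{i,k}$ and $\ell_k$. Since $t_k\to\infty$, we get $\beta_k\to1$ and $t_kh_k=(1+\beta_k)/2\to1$. Both $\|\zeta_k\|^2$ and $t_k$ change by $O(\ell_k)$ in one step, which gives the estimate on $\beta_{k+1}-\beta_k$.

For (11), divide the identity
$$t_n\alpha^{(n)}=t_{k_0}\alpha^{(k_0)}+\sum_iv_i\sum_{k\in\mathcal M_i(n)}\ell_k$$
by $t_n$, and use $\alpha^{(n)}\to\alpha^*$. Then (12) follows from the last identity in (9), and (13) follows by summing (10). In both cases we use that $\sum_{k<n}\ell_k\epsilon_k=o(t_n)$ whenever $\epsilon_k\to0$. ∎

**Proof of Proposition 2.** For $i\in\mathcal S^*$, Cauchy–Schwarz and (11) give
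$$\sum_{k\in\mathcal M_i(n)}\ell_k^2\ge(1-o(1))\,\frac{w_i^2t_n^2}{n_i}.$$
Substituting into (13) and using $h_n\ge1/t_n$ proves (4).

Since $\sum_in_i\le n$, the sum in (4) is at least $N/n$, again by Cauchy–Schwarz. For a balanced run, $n_i\le(1+o(1))K_n/p$, so the sum is at least $(1-o(1))pW/K_n$. If $h_n\not\to0$, both consequences are immediate because $h_n$ is monotone. ∎

We prove Proposition 5 next, since the remaining results need convergence.

**Proof of Proposition 5.** (i) We may assume $h_0>0$. Condition on $\alpha=\alpha^{(k)}$, and put
$$G_0=\alpha^T\nabla f(\alpha),\qquad G_i=\max_\pm g(\pm\delta\mathbf e_i,\alpha)=G_0+\delta|\nabla f(\alpha)_i|,\qquad M_k=\max_{i\in\mathcal S^{(k)}}G_i^+ .$$
Let $B=4C_f+2h_0$. Taking $\lambda=1$ in (2) shows that $M_k\le h_k+C_f\le B/2$. We may therefore take $\lambda=2M_k/B$ in (2). For either rule, this gives
$$h_k-h_{k+1}\ge M_k^2/B. \tag{14}$$

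Let $w_i=|\alpha^*_i|/\delta$ and $w_0=1-\sum_{i=1}^pw_i\ge0$, and define $\xi=w_0+\frac p\kappa\sum_{i\in\mathcal S^{(k)}}w_i$. By convexity and $G_0\le M_k$,
$$h_k\le(\alpha-\alpha^*)^T\nabla f(\alpha)\le\sum_{i=0}^pw_iG_i\le\mathbb E[\xi M_k].$$
Lemma 1(a) gives $\mathbb E\,\xi^2\le\Gamma_\kappa$, so $\mathbb E\,M_k^2\ge h_k^2/\Gamma_\kappa$.

Now remove the conditioning. By (14) and Jensen's inequality, $\bar h_k=\mathbb E\,h_k$ satisfies $\bar h_{k+1}\le\bar h_k-\bar h_k^2/(B\Gamma_\kappa)$. Thus $1/\bar h_k$ grows by at least $1/(B\Gamma_\kappa)$ per step. As $1/h_0\ge2/B$, the bound on $\bar h_k$ follows.

By Markov's inequality, $n$ iterations from any point with gap at most $h_0$ reach gap $\varepsilon$ with probability at least $1/2$. The tail bound follows from monotonicity and the independence of the samples.

(ii) Condition on $\alpha^{(k)}$ again, and let $d_i=D_i+\sqrt{2h_k}$ for $i\in\mathcal E$. By (7), $\|X(v_i-\alpha^{(k)})\|\le d_i$. Since $h(v_i)\ge0$, we have $g(v_i,\alpha^{(k)})\le h_k+d_i^2/2\le d_i^2$. The step $\lambda=g(v_i,\alpha^{(k)})^+/d_i^2$ is therefore feasible. Comparing with it shows that $\Delta=h_k-h_{k+1}$ satisfies
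$$g(v_i,\alpha^{(k)})\le d_i\sqrt{2\Delta}\qquad\text{for every sampled }i\in\mathcal E .$$
With $\xi=\frac p\kappa\sum_{i\in\mathcal S^{(k)}\cap\mathcal E}w_id_i$, we obtain
$$h_k\le\sum_iw_i\,g(v_i,\alpha^{(k)})\le\mathbb E\big[\xi\sqrt{2\Delta}\big].$$
Lemma 1(a) gives $\mathbb E\,\xi^2\le2\Lambda_\kappa+4\Gamma_\kappa h_k$. Hence $\mathbb E\,\Delta\ge\psi(h_k)$, where $\psi(x)=x^2/(4\Lambda_\kappa+8\Gamma_\kappa x)$.

The function $\psi$ is convex and increasing, so $\bar h_k-\bar h_{k+1}\ge\psi(\bar h_k)$. If $\bar h_k>\varepsilon$, it follows that
$$k\le\int_{\bar h_k}^{h_0}\frac{dx}{\psi(x)}<\frac{4\Lambda_\kappa}\varepsilon+8\Gamma_\kappa\ln\frac{h_0}\varepsilon .\qquad∎$$

**Proof of Proposition 3.** We first check convergence. Inequality (14) holds for any sampling, so $M_k\to0$. Exact line search also gives $h_k-h_{k+1}\ge\frac12\|r_{k+1}-r_k\|^2$, so $r_{k+1}-r_k\to0$. Each $G_i$ is a Lipschitz function of $r(\alpha)$ on the feasible set, and each feature is inspected every $p$ iterations. Hence $h_k\le\max_iG_i^+\to0$, and Lemma 3 applies.

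When $i\in\mathcal E$ is inspected, the run moves if and only if $\gamma_{i,k}>0$. By (8) and (9),
$$\ell_k=(1-a_i^T\zeta_k)^+/D_i^2+o(1). \tag{15}$$
Thus $\zeta_{k+1}=\Pi_i\zeta_k+o(1)$, where $\Pi_i$ is the projection onto the half-space $\{x:a_i^Tx\ge1\}$. Let $T$ be the composition of these projections over one sweep. Put $x_j=\zeta_{jp}$ and $d_j=x_{j+1}-x_j$. Since projections are nonexpansive, $x_{j+1}=Tx_j+o(1)$.

Every projection $\Pi$ onto a closed convex set satisfies
$$\|\Pi x-\Pi x'\|^2+\|(\Pi x-x)-(\Pi x'-x')\|^2\le\|x-x'\|^2 .$$
Summing along a sweep and using Cauchy–Schwarz gives the same inequality for $T$, with a factor $1/|\mathcal E|$ on the second term. Applied to $x_{j+1}$ and $x_j$, it yields
$$\|d_{j+1}\|^2+\frac1{|\mathcal E|}\|d_{j+1}-d_j\|^2\le\|d_j\|^2+o(1).$$
Therefore $\sum_{j<J}\|d_{j+1}-d_j\|^2=o(J)$. As $x_j$ is bounded, summation by parts gives
$$\sum_{j<J}\|d_j\|^2=O(1)-\sum_{j<J}(d_{j+1}-d_j)^Tx_{j+1}=o(J).$$
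Hence $d_j\to0$ along a set $\mathcal J$ of sweeps of density one.

Let $\ell^{(j)}\in\mathbb R_+^{\mathcal E}$ list the values of $\ell_k$ in sweep $j$, so that $d_j=\sum_i\ell^{(j)}_ia_i$. Any limit point $\bar\ell$ along $\mathcal J$ satisfies $\sum_i\bar\ell_ia_i=0$. If $\bar\ell\ne0$, then $\sum_i\bar\ell_iv_i/\|\bar\ell\|_1$ solves (1). By uniqueness, $\bar\ell=cw$ for some $c\ge0$.

Summing (10) over a sweep and passing to the limit gives
$$2c-c^2W=0 .$$
Suppose that $c=0$. Then $\zeta_k$ changes by $o(1)$ during the corresponding sweeps, and (15) gives $\gamma_{i,jp}\le o(1)$ for all $i$. This contradicts (8). So $c=2/W$.

The bounded increments $t_{(j+1)p}-t_{jp}=\|\ell^{(j)}\|_1$ thus tend to $2/W$ along $\mathcal J$. It follows that $t_n/n\to2/(pW)$. Since $t_nh_n\to1$ and $K_n=n$, the proof is complete. ∎

**Proof of Proposition 4.** The lower bound follows from Proposition 2. By Proposition 5 and monotonicity, $h_k\to0$ almost surely, so Lemma 3 applies to almost every zigzagging run.

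We use the following form of the strong law. Let $Y_k$ be a function of $\alpha^{(k)}$. Let $A_k$ be an event determined by $\alpha^{(k)}$ and $\mathcal S^{(k)}$, with conditional probability $q_k$ given the past. Then
$$\sum_{k<n}Y_k(\mathbf 1_{A_k}-q_k)=o(n)\quad\text{almost surely on }\{\sup_k|Y_k|<\infty\}. \tag{16}$$
To see this, replace $Y_k$ by $Y_k\mathbf 1\{|Y_k|\le R\}$, apply the strong law for bounded martingale differences, and let $R$ range over the integers. In applying (16), we set the rescaled quantities to zero wherever they are undefined. On a zigzagging run, this affects finitely many terms.

Put $\omega_{i,k}=1$ for the gradient rule, and $\omega_{i,k}=\|a_i-r_k\|$ for the decrease rule. These converge to $\omega_i=1$ and $\omega_i=D_i$, respectively. Give each $i\in\mathcal E$ the score $\gamma_{i,k}^+/\omega_{i,k}$, and give all other features the score zero.

For $k\ge k_0$, line search toward $v_i$ decreases $f$ by $(g(v_i,\alpha^{(k)})^+)^2/(2\|a_i-r_k\|^2)$. So each rule moves toward the sampled feature of largest score if that score is positive, and otherwise does not move.

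Let $q_{i,k}$ be the conditional probability that $i$ is the sampled feature of largest score. By (16), (12) and $t_n=O(n)$,
$$\sum_{k<n}q_{i,k}\gamma_{i,k}^+=w_iD_i^2\,t_n+o(n). \tag{17}$$
Lemma 1(b), applied to the scores, gives
$$\gamma_{i,k}^+\le\sum_{j\in\mathcal E}\frac{\omega_{i,k}}{\omega_{j,k}}\,q_{j,k}\gamma_{j,k}^++b\,q_{i,k}\gamma_{i,k}^+ .$$
Multiply by $w_i$, and sum over $i$ and over $k<n$. By (8) and (17),
$$n\le t_n\Big[\Big(\sum_iw_i\omega_i\Big)\Big(\sum_j\frac{w_jD_j^2}{\omega_j}\Big)+bW\Big]+o(n).$$
The bracket equals $V+bW$ for the gradient rule and $N+bW$ for the decrease rule.

If $\kappa=1$, then $q_{i,k}=1/p$, and (8) and (17) directly give $n\le pWt_n+o(n)$. In each case, $t_nh_n\to1$ completes the proof. ∎

**Proof of Proposition 6.** For $i\in\mathcal E$ we have $w_iD_i^2=-\sum_{j\ne i}w_ja_j^Ta_i>0$, so $\mathcal E=\mathcal S^*$. By (11), the run moves toward each $v_i$ infinitely often.

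A move toward $v_i$ sets $\gamma_i$ to zero, and changes every other $\gamma_j$ by $-\ell_ka_i^Ta_j+O(\ell_k/t_k)$. This change is positive for large $k$. Hence, eventually, $\min_i\gamma_{i,k}=0$ at every iteration.

(i) If $s=2$, eventually only one feature has a positive score. So for both $s=2$ and $\kappa=1$, a feature with positive score is selected whenever it is sampled. Thus $q_{i,k}\gamma_{i,k}^+=(\kappa/p)\gamma_{i,k}$. By (8) and (17), $\kappa n/p=Wt_n+o(n)$, which proves (i).

(ii) The relations $\sum_jw_ja_j^Ta_i=0$ force $w_i=1/s$ and $a_i^Ta_j=-D^2/(s-1)$. Order the values as $\gamma_{(1),k}\ge\dots\ge\gamma_{(s),k}=0$, and let $\phi_{j,k}=\gamma_{(j),k}-\gamma_{(j+1),k}$. Let $A_{j,k}$ be the event that the sample contains one of the first $j$ features in this order. Its conditional probability is $H_j$.

A move sends the selected feature to the last place, and adds the same amount to all the other values. Therefore, for $j<s$ and large $k$,
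$$\gamma_{(j),k+1}=\gamma_{(j),k}-\mathbf 1_{A_{j,k}}\phi_{j,k}+\frac{D^2\ell_k}{s-1}+\beta_{k+1}-\beta_k .$$
This also holds when there is no move, because then $A_{j,k}$ implies $\phi_{j,k}=0$. Summing over $k$ and applying (16) gives
$$H_j\sum_{k<n}\phi_{j,k}=\frac{D^2t_n}{s-1}+o(n).$$
By (8), $\sum_{j<s}j\phi_{j,k}=\sum_i\gamma_{i,k}=s\beta_k\to s$. Hence
$$sn=\frac{D^2t_n}{s-1}\sum_{j<s}\frac j{H_j}+o(n),$$
which proves (5). ∎

**Proof of Proposition 7.** The matrix $X$ is invertible. At $w=(1,1,\theta,\theta)^T/(2+2\theta)$, we have $Xw=(0,0,0,\theta/2)^T$ and $\nabla f(w)=-(\theta^2/4)(1,1,1,1)^T$. So $\alpha^*=w$, Assumption 1 holds, and
$$a_{1,2}=(\pm\theta,0,\theta^2,0)^T,\qquad a_{3,4}=(0,\pm1,-\theta,0)^T .$$
Condition (3) holds because $f(0)=\theta^2/2<f(\mathbf e_i)$ for all $i$. Direct computation gives
$$4W=N=\frac{4\theta^2(1+\theta^2)}{(1+\theta)^2}\le4\theta^2,\qquad V=\theta(1+\theta^2).$$
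The claim for $\kappa=1$ now follows from Proposition 4.

For standard FW, let $\bar\gamma=\limsup_k\max_i\gamma_{i,k}$. Summing (12) over $i$ gives $(V+o(1))t_n\le(\bar\gamma+o(1))n$. It therefore suffices to show that $\bar\gamma\le7$.

Drop the time index, and write $P=\theta|\zeta^1|$, $Q=|\zeta^2|$ and $x=\theta\zeta^3$, where superscripts denote coordinates of $\zeta$. Then
$$\max\{\gamma_1,\gamma_2\}=\beta-\theta x+P,\qquad\max\{\gamma_3,\gamma_4\}=\beta+x+Q .$$
By (9), there are two kinds of moves, and by (11) both occur infinitely often.

- A move toward $v_1$ or $v_2$ requires $(1+\theta)x\le P$. It increases $x$ by at most $\theta\bar\gamma+o(1)$, leaves $Q$ unchanged, and ends with $P=|\beta-\theta x|$.
- A move toward $v_3$ or $v_4$ requires $(1+\theta)x\ge-Q$. It decreases $x$ by at most $\theta^2\bar\gamma+o(1)$, leaves $P$ unchanged, and ends with $Q=|\beta+x|$.

Let $\bar P,\bar Q,x_+,x_-$ be the upper limits of $P,Q,x,-x$, and put $U=\max\{x_+,x_-\}$. These are finite by Lemma 3. The description of the moves gives
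$$\bar P\le1+\theta U,\qquad\bar Q\le\max\{1+x_+,\ x_--1\},\qquad\bar\gamma\le2+2U,$$
$$x_+\le\bar P+\theta\bar\gamma,\qquad x_-\le\frac{\bar Q}{1+\theta}+\theta^2\bar\gamma .$$

We claim that $U\le1+x_++\theta^2\bar\gamma$. Otherwise $U=x_-$, and the bound on $x_-$ forces $\bar Q>1+x_+$. Hence $\bar Q\le U-1$. The same bound then gives
$$1+\theta U\le2\theta^2(1+\theta)(1+U),$$
which is impossible because $2\theta^2(1+\theta)<\theta<1$.

Combining the claim with the bounds on $x_+$, $\bar P$ and $\bar\gamma$, we obtain
$$U\le2+\theta U+(\theta+\theta^2)(2+2U)\le2.105+0.155\,U .$$
Thus $U\le5/2$ and $\bar\gamma\le7$. ∎
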